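# Globally Optimal Damping for Memory AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory approximate message passing (MAMP) recovers a signal from a large right-unitarily-invariant linear system by alternating two local processors. Sufficient-statistic MAMP (SS-MAMP) damps their outputs greedily, which makes the state evolution converge for arbitrary processors. This paper determines the smallest mean square error (MSE) that any damping of given processors can reach. It is the largest fixed point of an explicit scalar recursion. We construct a probing MAMP (P-MAMP) whose estimates have L-banded covariance matrices and converge to this limit. A variant computes all damping weights from the data. The limit can be far below that of SS-MAMP. With a long-memory matched filter and one fixed soft threshold, it equals the limit of Bayes-optimal orthogonal/vector AMP for every symmetric prior. In contrast, we give a soft-thresholding example in which SS-MAMP keeps an MSE of at least 1/2, while the optimum is exponentially small in the signal-to-noise ratio. We also show that greedy damping can be worse than no damping by an unbounded factor.

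## I. Introduction

We consider the estimation of $\mathbf x\in\mathbb K^N$ from $\mathbf y=\mathbf A\mathbf x+\mathbf n$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the matrix $\mathbf A\in\mathbb K^{M\times N}$ is known, and $\mathbf n$ is Gaussian. The dimensions tend to infinity with $M/N\to\delta$. The number of iterations tends to infinity afterwards.

### A. Background

Approximate message passing (AMP) [2] treats this problem for independent and identically distributed (IID) Gaussian matrices, and its error is predicted by state evolution [3]. Orthogonal/vector AMP (OAMP/VAMP) [4], [5] covers right-unitarily-invariant matrices. Its Bayes-optimal version (BO-OAMP/VAMP) needs a matrix inverse and the posterior-mean denoiser. Convolutional AMP [6] and MAMP [7] replace the inverse by a filter with memory. The damping rule that minimizes the current MSE was introduced in [7]. Takeuchi [8] interpreted it as a sufficient statistic and used it to prove the convergence of BO-OAMP/VAMP. Recent work addresses the numerical stability and cost of MAMP [9].

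### B. Motivation and Related Works

Liu, Huang, Yang, Zhang and Kurkoski [1] asked how best to use local processors that are given and need not be Bayes-optimal. Their main result [1, Theorem 1] applies the rule of [7] after each processor. The resulting SS-MAMP has orthogonal errors, L-banded covariance matrices and a convergent state evolution. Its limit satisfies an implicit equation, provided that the transfer functions forget their early inputs [1, Assumption 3].

Parts (c) and (e) of that theorem also state that this damping is the best one, and that it is no worse than no damping. Both statements hold for a single step, with the earlier outputs held fixed. However, damping changes the later inputs, and a mismatched denoiser may give more useful outputs on noisier inputs. We show that neither statement holds for whole trajectories, and we solve the trajectory problem.

### C. Contributions

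- For arbitrary MAMP processors, including time-varying ones with memory, we find the exact limit of damping when the processors may be reused. P-MAMP attains it. Its estimates retain the orthogonality and L-banded structure of [1], and no forgetting assumption is needed (Theorem 1).
- For stationary processors, the same limit is attained in the original order of calls, by changing only the damping vectors (Theorem 2).
- A symmetric denoiser whose Fourier transform has full support is as good as the posterior mean, for every symmetric prior. In the real case this condition is also necessary. Soft thresholding satisfies it (Theorem 3 and Corollary 1).
- SS-MAMP can miss the optimum by an unbounded factor, and it can lose to the undamped MAMP by an unbounded factor (Propositions 1 and 2).

The construction uses the fact that differences of past linear estimates are pure Gaussian noise. Damping can add such noise to the denoiser input. Averaging the outputs then yields smoothed versions of the denoiser, and their linear span can be very large.

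### D. Connection to Existing Work

*Connection to [1], [7], [8]:* We use their damping rule to form our estimates, and the sufficient-statistic argument in Lemma 2(b) is theirs. Unlike in those works, our denoiser is also called on messages other than these estimates.

*Connection to first-order lower bounds:* The works [10]–[12] optimize over all denoisers, in Gaussian models and in spiked models with rotationally invariant noise. Our converse shares their reduction to a scalar Gaussian channel. It applies to a prescribed set of processors and is tight for that set.

### E. Other Related Work

Greedy parameter tuning is optimal in memoryless AMP when the denoiser risk is monotone in the noise level [13]. Combinations of several given denoisers, with weights learned from the data, appear in [14], [15]. Adding noise at several levels and extrapolating the averaged results is the idea of simulation-extrapolation [16]. Our density argument is of Wiener's Tauberian type [17]. Admissible separable convex penalties attain the BO-OAMP/VAMP risk only if a Gaussian smoothing of the prior is log-concave [18]. Corollary 1 uses the proximal map of the $\ell_1$ norm and needs no such condition.

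### F. Notation

Bold letters denote vectors and matrices, and $\langle\mathbf a|\mathbf b\rangle=\mathbf a^{\rm H}\mathbf b/N$. For a random variable, $\|Y\|^2=\mathbb E|Y|^2$, and $Y\perp Y'$ means $\mathbb E[Y^*Y']=0$. Gaussian variables are centered, and they are jointly circularly symmetric if $\mathbb K=\mathbb C$. A matrix is *L-banded* if its $(i,j)$ entry depends only on $\max(i,j)$.

### G. Paper Outline

Section II defines damped MAMP, and Section III introduces its transfer functions. Section IV contains the main theorem. Section V treats the Bayes-optimal fixed point, and Section VI compares the results with SS-MAMP.

## II. Preliminaries

### A. Problem Formulation

**Assumption 1.** The entries of $\mathbf x$ are IID copies of $X$, with $\mathbb EX=0$ and $\mathbb E|X|^2=1$. The entries of $\mathbf n$ are IID Gaussian with variance $\sigma^2>0$. Moreover, $\mathbf x$, $\mathbf n$ and $\mathbf A$ are independent.

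**Assumption 2.** We have $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\rm H}$, where $\mathbf V$ is Haar distributed and independent of $(\mathbf U,\boldsymbol\Sigma)$. Almost surely, the eigenvalues of $\mathbf A^{\rm H}\mathbf A$ eventually lie in a fixed interval $[0,\lambda_{\max}]$, and their empirical distribution converges to the law of a variable $\Lambda$ with $\mathbb E\Lambda=1$.

### B. Damped Memory AMP

A MAMP supplies memory linear estimators (MLEs) and non-linear estimators (NLEs), for $k\ge1$:

$$\gamma_k(\mathbf x_1,\dots,\mathbf x_k)=q_k(\mathbf A^{\rm H}\mathbf A)\mathbf A^{\rm H}\mathbf y+\sum_{i=1}^k p_{k,i}(\mathbf A^{\rm H}\mathbf A)\mathbf x_i,\tag{1}$$

$$\phi_k(\mathbf r_1,\dots,\mathbf r_k)=\hat\phi_k(\mathbf r_1,\dots,\mathbf r_k)-\sum_{i=1}^k u_i\mathbf r_i.\tag{2}$$

The functions $q_k$ and $p_{k,i}$ are continuous. They satisfy the usual unbiasedness and trace-free conditions

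$$\lambda q_k(\lambda)+\sum_i p_{k,i}(\lambda)=1,\qquad \mathbb E\,p_{k,i}(\Lambda)=0.\tag{3}$$

The denoiser $\hat\phi_k:\mathbb K^k\to\mathbb K$ is $L_k$-Lipschitz and acts entrywise. The orthogonalization coefficients $u_i$ are adapted to the inputs of each call, as specified in Section II-C.

**Definition 1 (Schedule).** An *r-message* is a combination of earlier MLE outputs with weights summing to one. An *x-message* is such a combination of earlier NLE outputs and the initial estimate $\mathbf 0$. A *schedule* is a sequence of calls, each evaluating some $\gamma_k$ on x-messages or some $\phi_k$ on r-messages. The weights lie in $\mathbb K$ and do not depend on $N$. A *round* is a block of MLE calls followed by a block of NLE calls.

Because $\mathbf 0$ is included, the x-messages form a linear space. The free normalization of the NLE in [1] is therefore part of the weights.

A schedule is *sequential* if $\mathbf x_1=\tilde{\mathbf x}_1=\mathbf 0$ and

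$$\begin{aligned}\tilde{\mathbf r}_t&=\gamma_t(\mathbf x_1,\dots,\mathbf x_t),&\mathbf r_t&=[\tilde{\mathbf r}_1\cdots\tilde{\mathbf r}_t]\boldsymbol\zeta^\gamma_t,\\ \tilde{\mathbf x}_{t+1}&=\phi_t(\mathbf r_1,\dots,\mathbf r_t),&\mathbf x_{t+1}&=[\tilde{\mathbf x}_1\cdots\tilde{\mathbf x}_{t+1}]\boldsymbol\zeta^\phi_{t+1}.\end{aligned}\tag{4}$$

The original MAMP is sequential. SS-MAMP is the sequential schedule that always selects the *best* message, meaning the one of least asymptotic MSE.

This description of SS-MAMP follows the proof of [1, Theorem 1] and its example, in which damped messages are fed back. The displayed equations there can also be read as damping without feedback. That is a schedule too, so Theorem 1 below covers both readings.

### C. State Evolution

We attach a random variable to each output, and by linearity to each message. An MLE output receives $X+G$, where the errors $G$ are jointly Gaussian and independent of $X$. If the call is $\gamma_k$ with inputs $X+F_1,\dots,X+F_k$, put

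$$\tilde G=\sum_i p_{k,i}(\Lambda)F_i+\sigma\sqrt\Lambda\,q_k(\Lambda)W.\tag{5}$$

Here $W$ is standard Gaussian, and $\Lambda$ and $W$ are independent of each other and of the rest. The covariances are defined by $\mathbb E[G^*G']=\mathbb E[\tilde G^*\tilde G']$.

An NLE call with inputs $R_i=X+G_i$ receives $Y-\sum_iu_iR_i$, where $Y=\hat\phi_k(R_1,\dots,R_k)$. The $u_i$ are chosen so that $\sum_iu_iG_i$ is the orthogonal projection of $Y$ onto the span of $G_1,\dots,G_k$. For smooth denoisers, Stein's lemma gives the mean partial derivatives used in [1]. If the $u_i$ are not unique, (6) below shows that their choice does not affect the variable.

The *MSE* of a message is the squared distance of its variable from $X$.

**Lemma 1 (State Evolution).** Suppose that Assumptions 1–2 hold. For every finite schedule, the joint empirical distribution of the entries of $\mathbf x$ and of all outputs converges in probability, in Wasserstein-2 distance, to the law of these variables. For an x-message $\mathbf x'$ of MSE $d$, we have $\|\mathbf y-\mathbf A\mathbf x'\|^2/N\to\delta\sigma^2+d$ in probability. Both statements persist if the weights and the $u_i$ are replaced by consistent estimates.

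*Proof:* This is a form of the long-memory state evolution of [6]. Appendix A gives a proof that allows singular covariance matrices. ∎

## III. Transfer Functions of the Local Processors

### A. Properties of Damped Messages

For $\mathbf B\in\mathbb K^{k\times k}$ and a standard Gaussian $\boldsymbol\xi\in\mathbb K^k$, define the smoothed denoiser

$$h_{k,\mathbf B}(r)=\mathbb E\,\hat\phi_k(r\mathbf 1+\mathbf B\boldsymbol\xi).$$

Let $R=X+G$, where $G$ is Gaussian with variance $v>0$ and independent of $X$. The orthogonalized version of a function $h$ is

$$T_vh=h(R)-v^{-1}\mathbb E[G^*h(R)]\,R.$$

**Lemma 2 (Orthogonality and Smoothing).** In a finite schedule, let $\Pi$ be the orthogonal projection onto the span $\mathcal G$ of all MLE errors.

(a) $X$ and all x-messages are orthogonal to $\mathcal G$. Every r-message has MSE at least $\sigma^2$.

(b) The error of the best r-message is orthogonal to all differences of r-messages. The error of the best x-message is orthogonal to all x-messages.

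(c) Let $R=X+G$ be an r-message of MSE $v$. Suppose that $\phi_k$ is called on $R_i=R+Z_i$, where $Z_i\perp G$ and $(Z_1,\dots,Z_k)^{\rm T}$ has covariance $\mathbf B\mathbf B^{\rm H}$. Then the output is

$$Y-\Pi Y-v^{-1}\mathbb E[G^*Y]\,X.\tag{6}$$

Its conditional mean given $(X,G)$ is $T_vh_{k,\mathbf B}$, and its distance from this mean is at most $L_k\|\mathbf B\|_F$.

*Proof:* (a) Consider an NLE call. Each element of $\mathcal G$ is a combination of $G_1,\dots,G_k$ plus a Gaussian independent of $(X,G_1,\dots,G_k)$. Hence $\sum_i u_iG_i=\Pi Y$, and the output $Y-\Pi Y-(\sum_i u_i)X$ is orthogonal to $\mathcal G$. By (3) and (5), an r-message has MSE at least $\sigma^2\mathbb E[\Lambda|q(\Lambda)|^2]$ for some $q$ with $\mathbb E[\Lambda q(\Lambda)]=1$. This is at least $\sigma^2$ by the Cauchy–Schwarz inequality.

(b) These are the normal equations of the two least-squares problems.

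(c) We have $\mathbb E[G^*Y]=\sum_i u_i\mathbb E[G^*G_i]=v\sum_i u_i$, which gives (6). The $Z_i$ are jointly independent of $(X,G)$, so $\mathbb E[Y|X,G]=h_{k,\mathbf B}(R)$. The formula for the conditional mean follows. The deviation from this mean is $Y-h_{k,\mathbf B}(R)-\sum_i u_iZ_i$, and it is orthogonal to every $Z_i$. Its norm is therefore at most

$$\|Y-h_{k,\mathbf B}(R)\|\le\|Y-\hat\phi_k(R,\dots,R)\|\le L_k\|\mathbf B\|_F.\qquad∎$$

### B. A Scalar Recursion

Let $\mathcal Q$ be the set of finite combinations of the $q_k$ with weights summing to one. Let $\mathcal H$ be the linear span of all $h_{k,\mathbf B}$.

**Definition 2 (Transfer Functions).** For $d\ge0$ and $v>0$, let

$$\Gamma(d)=\inf_{q\in\mathcal Q}\Gamma_q(d),\qquad \Gamma_q(d)=d\,\mathbb E|1-\Lambda q(\Lambda)|^2+\sigma^2\mathbb E[\Lambda|q(\Lambda)|^2],$$

$$\Phi(v)=\inf_{h\in\mathcal H}\Phi_h(v),\qquad\Phi_h(v)=\|T_vh-X\|^2.$$

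Starting from $\bar v^\phi_1=1$, define

$$\bar v_t^\gamma=\Gamma(\bar v_t^\phi),\qquad\bar v_{t+1}^\phi=\Phi(\bar v_t^\gamma).\tag{7}$$

A single function $\Phi_h$ need not be monotone, but the infimum over $\mathcal H$ always is.

**Lemma 3 (Monotonicity and Convergence).** The functions $\Gamma$ and $\Phi$ are nondecreasing and right-continuous. The sequences (7) decrease to limits satisfying

$$v_\star^\gamma=\Gamma(v_\star^\phi),\qquad v_\star^\phi=\Phi(v_\star^\gamma).\tag{8}$$

Every $d$ with $d\le\Phi(\Gamma(d))$ satisfies $d\le v_\star^\phi$. In particular, these limits form the largest solution of (8).

*Proof:* Monotonicity of $\Gamma$ is immediate. Let $v<v'$ and $h\in\mathcal H$, and let $Z$ be an independent Gaussian of variance $v'-v$. The function $\bar h(r)=\mathbb Eh(r+Z)$ lies in $\mathcal H$, since this smoothing adds $(v'-v)\mathbf 1\mathbf 1^{\rm T}$ to each $\mathbf B\mathbf B^{\rm H}$. Because $\mathbb E[G|X,G+Z]=(v/v')(G+Z)$,

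$$\frac{\mathbb E[(G+Z)^*h(R+Z)]}{v'}=\frac{\mathbb E[G^*h(R+Z)]}{v}=\frac{\mathbb E[G^*\bar h(R)]}{v}.$$

Thus $\mathbb E[T_{v'}h|X,G]=T_v\bar h$, and Jensen's inequality gives $\Phi(v)\le\Phi_h(v')$. Hence $\Phi$ is nondecreasing.

Each $h\in\mathcal H$ is Lipschitz, so $\Phi_h$ is continuous, as is $\Gamma_q$. A nondecreasing infimum of continuous functions is right-continuous. Taking $h=0$ shows that $\Phi\le1$, so the sequences decrease. As $\Gamma\ge\sigma^2>0$, right-continuity gives (8). Finally, $d\le\Phi(\Gamma(d))$ implies $d\le1$, and then $d\le\bar v_t^\phi$ for all $t$ by induction. ∎

### C. Gaussian Noise from Past Messages

**Assumption 3.** For some $k_0$, the function $r\mapsto\hat\phi_{k_0}(r,\dots,r)$ is not of the form $ar+b$. For some $l_0$, we have $\mathbb P(\Lambda q_{l_0}(\Lambda)\ne1)>0$.

The second condition excludes only zero forcing, and it is automatic if $\delta<1$. Define the *pilot iteration* by $\mathbf x^\circ_1=\mathbf 0$ and

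$$\mathbf r_j^\circ=\gamma_{l_0}(\mathbf x_j^\circ,\dots,\mathbf x_j^\circ),\qquad\mathbf x_{j+1}^\circ=\phi_{k_0}(\mathbf r_j^\circ,\dots,\mathbf r_j^\circ).$$

**Lemma 4 (Noise Generation).** Under Assumption 3, the errors $G^\circ_1,G^\circ_2,\dots$ of the pilot MLE outputs are linearly independent. Gram–Schmidt orthonormalization of their consecutive differences gives IID standard Gaussians $Z_1,Z_2,\dots$. Each $Z_j$ is the variable of a combination $\mathbf z_j$ of MLE outputs with weights summing to zero.

*Proof:* Let $X_i^\circ$ be the variable of $\mathbf x_i^\circ$. By (5), there are $\alpha,\beta>0$ such that

$$\Big\|\sum_i c_iG_i^\circ\Big\|^2=\alpha\Big\|\sum_i c_i(X_i^\circ-X)\Big\|^2+\beta\Big|\sum_i c_i\Big|^2.$$

Since $X_1^\circ=0$, linear independence of $X_2^\circ,\dots,X_j^\circ$ implies that of $G_1^\circ,\dots,G_j^\circ$. In that case $G_j^\circ$ has a positive conditional density given $(X,G_1^\circ,\dots,G_{j-1}^\circ)$. These conditioning variables determine $X_2^\circ,\dots,X_j^\circ$. They do not determine $X_{j+1}^\circ$, which is a nonconstant continuous function of $X+G_j^\circ$. Hence $X_2^\circ,\dots,X_{j+1}^\circ$ are linearly independent, and induction proves the first claim. The other claims follow because orthonormal jointly Gaussian variables are independent. ∎

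## IV. Probing MAMP (P-MAMP)

### A. Construction of P-MAMP

Fix an enumeration $(k_i,\mathbf B_i)_{i\ge1}$ of all pairs with $\mathbf B_i\in\mathbb K^{k_i\times k_i}$ having rational real and imaginary parts. Put $\ell_t=\max_{i\le t}k_i$.

> **P-MAMP Algorithm.** Set $\mathbf x_1=\mathbf 0$. Stage $t=1,2,\dots$ has five steps.
>
> 1. Continue the pilot iteration until $\mathbf z_1,\dots,\mathbf z_{t\ell_t}$ are available. Split them into $t$ blocks of size $\ell_t$. Let $\mathbf Z_{i,j}$ contain the first $k_i$ vectors of block $j$.
> 2. Call $\gamma_k(\mathbf x_t,\dots,\mathbf x_t)$ for $k\le t$.
> 3. Let $\mathbf r_t$ be the best r-message, with MSE $v_t^\gamma$.
> 4. For $i,j\le t$, call $\phi_{k_i}$ on the columns of $\mathbf r_t\mathbf 1^{\rm T}+\mathbf Z_{i,j}\mathbf B_i^{\rm T}$.
> 5. Let $\mathbf x_{t+1}$ be the best x-message, with MSE $v_{t+1}^\phi$. Output
> $$\hat{\mathbf x}_t=\frac{v_{t+1}^\phi\mathbf r_t+v_t^\gamma\mathbf x_{t+1}}{v_{t+1}^\phi+v_t^\gamma}.$$

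The inputs in step 4 are r-messages by Lemma 4, so P-MAMP is a schedule.

*Blind P-MAMP* computes the weights from the data. Let $\tilde{\mathbf R}$ and $\tilde{\mathbf X}$ collect the MLE and NLE outputs obtained so far.

- Step 1 orthonormalizes with respect to $\langle\cdot|\cdot\rangle$.
- Step 3 minimizes $\|\tilde{\mathbf R}\boldsymbol\zeta\|^2/N+\|\boldsymbol\zeta\|^2/t$ subject to $\mathbf 1^{\rm T}\boldsymbol\zeta=1$. It then removes from $\tilde{\mathbf R}\boldsymbol\zeta$ its projection onto $\mathbf z_1,\dots,\mathbf z_{t\ell_t}$.
- Step 5 minimizes $\|\mathbf y-\mathbf A\tilde{\mathbf X}\boldsymbol\zeta\|^2/N+\|\boldsymbol\zeta\|^2/t$ and sets $\mathbf x_{t+1}=\tilde{\mathbf X}\boldsymbol\zeta$. It estimates $v_t^\gamma$ by $\|\mathbf r_t\|^2/N-1$, and $v_t^\gamma+v_{t+1}^\phi$ by $\|\mathbf r_t-\mathbf x_{t+1}\|^2/N$.

Residuals were used in this way in [7]. The coefficients $u_i$ remain part of the given NLE. For a memoryless denoiser whose derivative is continuous almost everywhere, such as soft thresholding, the empirical mean of the derivative estimates them consistently.

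### B. Optimality of P-MAMP

Let $m_\star=(1/v_\star^\gamma+1/v_\star^\phi)^{-1}$.

**Theorem 1 (Exact Limit of Damping).** Suppose that Assumptions 1–2 hold, and let the processors (1)–(3) be arbitrary.

(a) After $t$ rounds of any schedule, every r-message has MSE at least $\bar v_t^\gamma$, and every x-message has MSE at least $\bar v_{t+1}^\phi$. Every linear combination of all outputs has MSE at least $m_\star$.

If Assumption 3 also holds, P-MAMP has the following properties.

(b) The errors $G_s$ of $\mathbf r_s$ and $F_t$ of $\mathbf x_t$ satisfy $G_s\perp X$ and $G_s\perp F_t$ for all $s,t$. Their covariance matrices are L-banded.

(c) We have $v_t^\gamma\downarrow v_\star^\gamma$ and $v_t^\phi\downarrow v_\star^\phi$, and the MSE of $\hat{\mathbf x}_t$ decreases to $m_\star$.

(d) These three limits are the infima over all schedules. In particular, they are no larger than the corresponding MSEs of the original MAMP, of SS-MAMP, or of any other damped version, at any iteration.

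(e) Blind P-MAMP has the same three limits.

*Proof:* (a) Suppose that the MLE inputs so far lie in a linear space of x-messages whose best element has error $F$ and MSE $d$. By (5), the error of any r-message has the same norm as

$$\sum_jp_j(\Lambda)F_j+\sigma\sqrt\Lambda\,q(\Lambda)W,\qquad q\in\mathcal Q,\quad\sum_jp_j(\lambda)=1-\lambda q(\lambda).$$

By Lemma 2(b), $F_j-F\perp F$. Therefore $\|\sum_jp_j(\lambda)F_j\|^2\ge|1-\lambda q(\lambda)|^2d$ for each $\lambda$. The MSE of the r-message is thus at least $\Gamma_q(d)\ge\Gamma(d)$.

Next, let $R=X+G$ be the best r-message so far, with MSE $v$. By Lemma 2(b), Lemma 2(c) applies with this $R$ to every NLE call so far. The conditional mean of any x-message given $(X,G)$ is therefore $T_vh$ for some $h\in\mathcal H$. By Jensen's inequality, its MSE is at least $\Phi(v)$. Induction over the rounds, using Lemma 3, proves the first two bounds.

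Finally, let $v$ and $d$ be the MSEs of the best messages of the two types. A combination of all outputs has the form $aR+Z+X'$, where $Z\in\mathcal G$, $Z\perp G$, and $X'$ is an x-message. Its error is the orthogonal sum of $aG$, $Z$ and $X'-(1-a)X$. Its MSE is therefore at least

$$|a|^2v+|1-a|^2d\ge\frac{vd}{v+d}\ge m_\star.$$

(b) Orthogonality is Lemma 2(a). For $s\le t$, Lemma 2(b) gives $G_s-G_t\perp G_t$ and $F_s-F_t\perp F_t$. This is the L-banded property.

(c) Let $v_\infty^\gamma$ and $v_\infty^\phi$ be the infima of the MSEs of all r-messages and all x-messages that ever become available. Steps 3 and 5 give

$$G_t\perp Z_1,\dots,Z_{t\ell_t},\qquad v_t^\gamma\to v_\infty^\gamma,\qquad v_t^\phi\to v_\infty^\phi,\tag{9}$$

and the convergence is monotone. We identify the limits using only (9).

Fix $q\in\mathcal Q$. For large $t$, a combination of the outputs of step 2 has MSE $\Gamma_q(v_t^\phi)$. Letting $t\to\infty$ and optimizing over $q$ gives

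$$v_\infty^\gamma\le\Gamma(v_\infty^\phi).\tag{10}$$

Fix $h=\sum_{i\le I}c_ih_{k_i,\mathbf B_i}$, and put $C_h=\sum_i|c_i|L_{k_i}\|\mathbf B_i\|_F$. For $t\ge I$, let $S_j$ be the combination, with weights $c_i$, of the outputs of step 4 that use block $j$. The blocks are independent of each other and of $(X,G_t)$. Hence $S_1,\dots,S_t$ are conditionally independent given $(X,G_t)$. By Lemma 2(c), each has conditional mean $T_{v_t^\gamma}h$ and lies within distance $C_h$ of it. Their average is an x-message, so

$$v_\infty^\phi\le\Big\|\frac1t\sum_{j=1}^tS_j-X\Big\|^2\le\Phi_h(v_t^\gamma)+\frac{C_h^2}{t}.\tag{11}$$

Letting $t\to\infty$ gives $v_\infty^\phi\le\Phi_h(v_\infty^\gamma)$. Such functions $h$ are uniformly dense in $\mathcal H$, because $|h_{k,\mathbf B}-h_{k,\mathbf B'}|\le L_k\|\mathbf B-\mathbf B'\|_F$. With (10) and monotonicity, we obtain

$$v_\infty^\phi\le\Phi(v_\infty^\gamma)\le\Phi(\Gamma(v_\infty^\phi)).$$

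Lemma 3 gives $v_\infty^\phi\le v_\star^\phi$, and then (10) gives $v_\infty^\gamma\le v_\star^\gamma$. Part (a) supplies the reverse inequalities. By orthogonality, $\hat{\mathbf x}_t$ has MSE $(1/v_t^\gamma+1/v_{t+1}^\phi)^{-1}$, which tends to $m_\star$.

(d) Combine (a) and (c).

(e) The weights in step 1 converge in probability, since the limiting Gram matrix is nonsingular by Lemma 4. By Lemmas 1 and 2(a), the quadratic objectives in steps 3 and 5 converge coefficientwise to

$$\text{constant}+\mathrm{MSE}(\boldsymbol\zeta)+\|\boldsymbol\zeta\|^2/t.$$

These limits are strictly convex, so the minimizers converge too. By induction over the calls and Lemma 1, blind P-MAMP has the state evolution of a schedule.

The projection in step 3 enforces the orthogonality in (9) and does not increase the MSE. Any fixed message, with weights $\boldsymbol\zeta$ padded by zeros, competes at all later stages. The selected message therefore has MSE at most $\mathrm{MSE}(\boldsymbol\zeta)+\|\boldsymbol\zeta\|^2/t$. This proves the two limits in (9), and the argument of (c) applies. The variance estimates in step 5 are consistent by orthogonality. ∎

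**Remark 1.** Assumption 3 serves only to produce the $\mathbf z_j$. If it fails, one can draw them as independent Gaussian vectors and allow their addition to r-messages. With the $Z_j$ adjoined to $\mathcal G$, all parts of Theorem 1 hold with the same proofs.

### C. Sequential Damping

P-MAMP reuses processors. For the following class, this freedom is unnecessary.

Call a MAMP *stationary* if two conditions hold. First, each $\hat\phi_t$ depends only on its last argument, and each such function occurs for infinitely many $t$. Second,

$$\gamma_t=\frac1{\varepsilon_t}\sum_{j=0}^{t-1}\Big[a_j(\mathbf A^{\rm H}\mathbf A)\mathbf A^{\rm H}(\mathbf y-\mathbf A\mathbf x_{t-j})+w_j\mathbf x_{t-j}\Big],\tag{12}$$

where the $a_j$ are continuous, $w_j=\mathbb E[\Lambda a_j(\Lambda)]$ and $\varepsilon_t=\sum_{j<t}w_j$. We require $\sum_j\sup_{[0,\lambda_{\max}]}|a_j|<\infty$ and $\inf_t|\varepsilon_t|>0$.

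A fixed memoryless filter is the case $a_j=0$ for $j\ge1$. Another case is the long-memory matched filter of [7] with constant parameters:

$$a_j(\lambda)=\theta^j(\lambda_{\max}/2-\lambda)^j,\qquad0<\theta<2/\lambda_{\max}.\tag{13}$$

**Theorem 2 (Sequential Damping Suffices).** Suppose that Assumptions 1–3 hold and that the MAMP is stationary. There are damping vectors in (4) for which the best r-messages and best x-messages after successive iterations have L-banded covariance matrices, with MSEs decreasing to $v_\star^\gamma$ and $v_\star^\phi$.

*Proof:* See Appendix B. ∎

## V. Damping Attains the Bayes-Optimal Fixed Point

Let $\eta(r)=\mathbb E[X|R=r]$ and $\mathrm{mmse}(v)=\|\eta(R)-X\|^2$. The state evolution of BO-OAMP/VAMP [4], [5] is (7) with

$$\Gamma_{\rm B}(d)=\Big(\mathbb E\frac{\Lambda}{\sigma^2+d\Lambda}\Big)^{-1}-d,\qquad\Phi_{\rm B}(v)=\Big(\frac1{\mathrm{mmse}(v)}-\frac1v\Big)^{-1}.$$

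A prior is *symmetric* if $\omega X$ has the law of $X$ for all $\omega\in\mathbb K$ with $|\omega|=1$. A function $\psi$ is *symmetric* if $\psi(\omega r)=\omega\psi(r)$ for these $\omega$. It has *full spectrum* if its distributional Fourier transform has support $\mathbb K$, viewed as $\mathbb R$ or $\mathbb R^2$. It is *available* if $\psi(r)=\hat\phi_k(r,\dots,r)$ for some $k$.

**Theorem 3 (Bayes-Optimal Transfer Functions).** Suppose that Assumptions 1–2 hold.

(a) If the span of the $q_k$ contains all polynomials, then $\Gamma=\Gamma_{\rm B}$.

(b) If a symmetric function with full spectrum is available, then $\Phi=\Phi_{\rm B}$ for every symmetric prior.

(c) Let $\mathbb K=\mathbb R$. If $(r-\theta_1)_+$ and $(r-\theta_2)_+$ are available with $\theta_1\ne\theta_2$, then $\Phi=\Phi_{\rm B}$ for every prior.

(d) Let $\mathbb K=\mathbb R$, and let the only denoiser be a memoryless symmetric function without full spectrum. For every $v>0$, some symmetric prior has $\Phi(v)>\Phi_{\rm B}(v)$.

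*Proof:* See Appendix C. ∎

A real function has full spectrum if its second derivative is a nonzero finite signed measure with an exponential moment. Indeed, the transform of that measure is analytic and not identically zero. This covers soft thresholding, firm thresholding, clipping and $\tanh$.

Complex soft thresholding at level $\tau>0$ also has full spectrum. It equals $r-\tau r/|r|$ plus a bounded function of compact support. Away from the origin, its transform is $c\,\xi/|\xi|^3$, with $c\ne0$, plus a function that is real-analytic on the whole plane. This sum is real-analytic on the punctured plane and unbounded near zero, so it vanishes on no open set.

**Corollary 1 (One Fixed Threshold Suffices).** Suppose that Assumptions 1–2 hold, $\Lambda$ is not constant, and the prior is symmetric. Take the filter (13) and soft thresholding at any fixed positive level. Then P-MAMP, blind P-MAMP and a suitable sequential schedule all attain the limit of the BO-OAMP/VAMP state evolution, and $m_\star=\mathrm{mmse}(v_\star^\gamma)$. For $\mathbb K=\mathbb R$, the same holds for every prior if the denoiser alternates between the two functions in Theorem 3(c).

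*Proof:* Here $q_t$ is a polynomial of degree exactly $t-1$, and $q_1=1$. Thus Assumption 3 holds, and Theorems 1–3 apply. ∎

The fixed point need not be unique. The blind algorithm uses neither the prior, beyond its normalization, nor $\sigma^2$.

## VI. Comparison with SS-MAMP

Both examples below are real and use the matched filter $\gamma_t=\mathbf x_t+\mathbf A^{\rm T}(\mathbf y-\mathbf A\mathbf x_t)$. For this filter, $\Gamma(d)=\mathrm{Var}(\Lambda)\,d+\sigma^2$.

### A. L-Banded Inputs Can Be Far from Optimal

**Proposition 1.** Let $\mathrm{Var}(\Lambda)=40$, as for IID Gaussian matrices with $\delta=1/40$. Let $X=\pm\mu^{-1/2}$ with probability $\mu/2$ each, and $X=0$ otherwise. Let the denoiser be soft thresholding at level 1. There is $\mu_0>0$ such that, for all $0<\mu<\mu_0$ and $0<\sigma^2\le1$:

(a) In every sequential schedule whose inputs $\mathbf r_1,\mathbf r_2,\dots$ have L-banded error covariances, all x-messages have MSE at least $1/2$ and all r-messages have MSE at least $20$. This includes SS-MAMP.

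(b) We have $v_\star^\gamma\le2\sigma^2$ and $v_\star^\phi\le(8/\mu)\,e^{-1/(16\mu\sigma^2)}$.

*Proof:* See Appendix D. ∎

By Theorem 2, the limits in (b) are reached by (4) with the same processors. Thus the estimates can always be kept L-banded, but requiring this of the denoiser inputs can cost an unbounded factor.

### B. Greedy Damping Can Be Worse than No Damping

**Proposition 2.** Let $X$ be uniform on $\{\pm1\}$, $\mathrm{Var}(\Lambda)=\epsilon$ and $\sigma^2=\epsilon^2$. For small $\epsilon>0$, there is a MAMP with one fixed memoryless denoiser whose undamped iterates $\mathbf x_t$ have MSE $O(\epsilon)$ uniformly in $t\ge3$. The iterates $\mathbf x_t$ of its SS-MAMP have MSE 1 for all $t$.

*Proof:* The first MLE output has MSE $v_1=\epsilon+\epsilon^2$. Take

$$\hat\phi(r)=\frac{e^{\pi^2v_1/2}}{\pi}\sin\pi r+\frac{e^{2\pi^2v_1}}{2\pi}\sin2\pi r.$$

For both values of $X$, $\hat\phi(X+G)$ is the same odd function $f(G)$. If $G$ has variance $v$, the NLE output is therefore $\kappa(v)X+E_v$, where

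$$\kappa(v)=-\mathbb Ef'(G)=e^{-\pi^2(v-v_1)/2}-e^{-2\pi^2(v-v_1)}$$

and $E_v=f(G)+\kappa(v)G$ is independent of $X$. Since $E_v\perp G$ and $f'''$ is bounded,

$$0<\|E_v\|^2\le\|f(G)-f'(0)G\|^2\le Cv^3,$$

with $C$ independent of $\epsilon\le1$.

As $\kappa(v_1)=0$, the best x-message after the first iteration is $\mathbf 0$. SS-MAMP therefore repeats its first iteration forever.

For the undamped MAMP, normalize the first NLE output to unit power. Divide each later output by $\kappa(v_t)$, where $v_t$ is the MSE of $\mathbf r_t$. Let $d_t$ be the MSE of $\mathbf x_t$, so that $d_2=2$ and $v_t-v_1=\epsilon(d_t-1)$. Suppose that $d_t=2$ or $d_t\le1/2$. Then $v_t\le3\epsilon$. Also $|\kappa(v_t)|\ge\epsilon$ for small $\epsilon$, because $\kappa'(v_1)=3\pi^2/2$. Hence $d_{t+1}\le27C\epsilon\le1/2$, and induction finishes the proof. ∎

## VII. Conclusion

The best MSE obtainable by damping given MAMP processors is determined by the largest fixed point of (8). P-MAMP attains it with orthogonal, L-banded estimates. For common mismatched denoisers combined with a long-memory matched filter, it equals the limit of BO-OAMP/VAMP.

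These results concern the limiting MSE, with $N\to\infty$ taken first. The constant $C_h$ in (11) can be large, and we claim no general bound on the number of calls or on the dimension needed for a given accuracy. Efficient probing schedules for finite systems remain to be found.

## Appendix A: Proof of Lemma 1

We use the conditioning method of [3], [5], [6]. Write $\mathbf A^{\rm H}\mathbf A=\mathbf V\,\mathrm{diag}(\boldsymbol\lambda)\mathbf V^{\rm H}$ and $\mathbf A^{\rm H}\mathbf n=\sigma\mathbf V(\sqrt{\boldsymbol\lambda}\odot\mathbf w)$. Here $\odot$ is the entrywise product, $\mathbf w$ is standard Gaussian, and $\mathbf x,\boldsymbol\lambda,\mathbf w,\mathbf V$ are independent. An MLE call with input errors $\mathbf f_i$ has output error $\mathbf V\tilde{\mathbf g}$, where

$$\tilde{\mathbf f}_i=\mathbf V^{\rm H}\mathbf f_i,\qquad\tilde{\mathbf g}=\sum_ip_{k,i}(\boldsymbol\lambda)\odot\tilde{\mathbf f}_i+\sigma\sqrt{\boldsymbol\lambda}\odot q_k(\boldsymbol\lambda)\odot\mathbf w.$$

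Assign to the vectors $\tilde{\mathbf f}_i$ jointly Gaussian variables $\tilde F_i$, independent of $(\Lambda,W)$, with the Gram matrix of the $F_i$. Assign to $\tilde{\mathbf g}$ the variable (5) with $\tilde F_i$ in place of $F_i$. The correspondence $F\leftrightarrow\tilde F$, $G\leftrightarrow\tilde G$ preserves inner products. For mixed pairs, $F\perp G$ by Lemma 2(a), which concerns only the variables, and $\tilde F\perp\tilde G$ by (3).

We prove empirical convergence by induction, both for $\mathbf x$ with the untransformed vectors and for $(\boldsymbol\lambda,\mathbf w)$ with the transformed vectors. The entrywise operations are continuous with at most linear growth, so they preserve Wasserstein-2 convergence. It remains to treat products with $\mathbf V^{\rm H}$ and $\mathbf V$.

Write the earlier products as $\mathbf V^{\rm H}\mathbf a_i=\mathbf c_i$, and suppose that the limits of the $\mathbf a_i$ are linearly independent. Conditionally on $\mathbf x,\boldsymbol\lambda,\mathbf w$ and these products, $\mathbf V$ is Haar distributed subject to these constraints. Decompose the next input as $\mathbf f=\sum_i\alpha_i\mathbf a_i+\mathbf f^\perp$. Then $\mathbf V^{\rm H}\mathbf f$ has the conditional law of

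$$\sum_i\alpha_i\mathbf c_i+\|\mathbf f^\perp\|\,\boldsymbol\xi^\perp/\|\boldsymbol\xi^\perp\|,$$

where $\boldsymbol\xi^\perp$ is the projection of a fresh standard Gaussian vector $\boldsymbol\xi$ onto the orthogonal complement of the $\mathbf c_i$.

The $\alpha_i$ converge to the regression coefficients $\bar\alpha_i$ of the limit variables, and $\|\mathbf f^\perp\|/\sqrt N$ converges to the residual norm $s$. Also $\|\boldsymbol\xi-\boldsymbol\xi^\perp\|=O_P(1)$. The displayed vector is thus $\sum_i\bar\alpha_i\mathbf c_i+s\boldsymbol\xi+o_P(\sqrt N)$. By orthogonality, only the earlier $F$'s have nonzero coefficients. The limit is therefore a combination of earlier $\tilde F$'s and an independent Gaussian, with the required covariances. A product $\mathbf V\tilde{\mathbf g}$ is treated symmetrically.

If the residual norm $s$ is zero, we omit the product and use $\sum_i\bar\alpha_i\mathbf c_i$ instead, and likewise for products with $\mathbf V$. This keeps the limits of the retained vectors linearly independent. Since $\mathbf V$ is an isometry, the replacement changes the result by $o_P(\sqrt N)$. All operations are Lipschitz uniformly in $N$, so later vectors also change by $o_P(\sqrt N)$. The same reasoning covers consistently estimated coefficients.

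Finally, for an x-message with error $\mathbf f$,

$$\frac{\|\mathbf n-\mathbf A\mathbf f\|^2}N=\frac{\|\mathbf n\|^2}N-2\sigma\,\mathrm{Re}\langle\sqrt{\boldsymbol\lambda}\odot\mathbf w|\tilde{\mathbf f}\rangle+\langle\tilde{\mathbf f}|\boldsymbol\lambda\odot\tilde{\mathbf f}\rangle\to\delta\sigma^2+\|F\|^2.\qquad∎$$

## Appendix B: Proof of Theorem 2

Measure the distance between vectors by the limit superior in probability of $\|\mathbf a-\mathbf b\|/\sqrt N$. Two finite schedules, run one after the other, form a schedule. By Lemma 1, the distance between their messages is the distance between the corresponding variables.

Each processor is Lipschitz for this distance. For an MLE, this holds because the $p_{k,i}$ are bounded. For an NLE, apply (6) with the best r-message of the joint schedule. That expression is a linear map of $Y$ with norm at most $1+1/\sigma$.

Call a finite sequential schedule a *history*. We claim the following. Given a history, a call on messages of that history, and $\epsilon>0$, some continuation has a message of the correct type within distance $\epsilon$ of the output of the call.

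For an NLE call, wait until the denoiser recurs and choose the desired input as $\mathbf r_t$.

For an MLE call, put $\mathbf K_j=w_j\mathbf I-\mathbf A^{\rm H}\mathbf A\,a_j(\mathbf A^{\rm H}\mathbf A)$, and let $\mathbf x'$ be any x-message of the history. Continue up to time $\tau+j$ with $\mathbf x_t=\mathbf 0$, except that $\mathbf x_\tau=\mathbf x'$. By (12),

$$\varepsilon_{\tau+j}(\tilde{\mathbf r}_{\tau+j}-\tilde{\mathbf r}_{\tau-1})\to\mathbf K_j\mathbf x'\qquad(\tau\to\infty).\tag{14}$$

Indeed, the terms containing $\mathbf y$ cancel in the limit, because $\sum_i a_i$ converges uniformly and $\varepsilon_t$ has a nonzero limit. The finitely many earlier inputs are multiplied by matrices $\mathbf K_i$ whose norms tend to zero.

Now extend the history to length at least $k$. The desired output is

$$\gamma_k(\mathbf x_1',\dots,\mathbf x_k')=\tilde{\mathbf r}_k+\varepsilon_k^{-1}\sum_{j<k}\mathbf K_j(\mathbf x'_{k-j}-\mathbf x_{k-j}).$$

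Each difference on the right is an x-message. Applying (14) $k$ times approximates the sum by a combination of MLE outputs with weights summing to zero. This proves the claim.

By the claim, the Lipschitz property and induction on the number of calls, any history can be continued so as to approximate all outputs of any finite schedule to any accuracy. For $m=1,2,\dots$ in turn, do this for the first $m$ stages of P-MAMP, approximating $\mathbf r_m$ and $\mathbf x_{m+1}$ within $1/m$. By Theorem 1(a) and (c), the best messages of the resulting infinite schedule have the stated limits. Their covariances are L-banded by Lemma 2(b). ∎

## Appendix C: Proof of Theorem 3

(a) The set $\mathcal Q$ consists of those $q$ in the span of the $q_k$ with $\mathbb E[\Lambda q(\Lambda)]=1$. Under this constraint,

$$\Gamma_q(d)=\mathbb E\big[\Lambda(\sigma^2+d\Lambda)|q(\Lambda)|^2\big]-d\ge\Gamma_{\rm B}(d)$$

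by the Cauchy–Schwarz inequality. Equality holds for $q\propto1/(\sigma^2+d\lambda)$. Approximating this function uniformly by polynomials and renormalizing proves (a).

For the other parts, fix $v$. Let $p$ be the density of $R$, and let $m=\mathrm{mmse}(v)<v$. We first recall the optimal orthogonal denoiser of [4]. Since $T_vh-X\perp G$, a combination of $T_vh$ and $R$ has MSE $(1/v+1/\Phi_h(v))^{-1}$. This is at least $m$, so $\Phi_h(v)\ge\Phi_{\rm B}(v)$. Moreover, $\mathbb E[G^*\eta(R)]=m$. With $c=v/(v-m)$, we get

$$T_v(c\eta)-X=c\,[\eta(R)-X-(m/v)G],$$

whose squared norm is $\Phi_{\rm B}(v)$. The map $h\mapsto\Phi_h(v)$ is continuous on $L^2(p)$. For (b) and (c), it therefore suffices to show that $\eta$ lies in the closure of $\mathcal H$.

If $\psi$ is available, then $\mathcal H$ contains $\psi_s(r)=\mathbb E\psi(r+\sqrt sZ)$ for all $s\ge0$, where $Z$ is standard Gaussian. Suppose that $g\in L^2(p)$ is orthogonal to all $\psi_s$. Put $f=g^*p$ and

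$$J(z)=\int f(r)\psi(r+z)\,dr.$$

The function $(1+|r|)f$ is integrable, and $J$ is Lipschitz. We have $\mathbb EJ(\sqrt sZ)=0$ for all $s>0$. Uniqueness of the Laplace transform in the variable $|z|^2$ gives

$$\text{the average of }J\text{ over }\{|z|=\rho\}\text{ is zero for every }\rho>0.\tag{15}$$

(b) The symmetric functions form a closed subspace of $L^2(p)$ containing $\eta$ and all $\psi_s$. Take $g$ in this subspace. Symmetry gives $J(\omega z)=J(z)$ for $|\omega|=1$, so $J\equiv0$ by (15).

Fix $a\ne0$. The bounded function $\Delta=\psi(\cdot+a)-\psi$ then satisfies $\check f*\Delta=0$, where $\check f(r)=f(-r)$. Its transform is that of $\psi$ multiplied by $e^{{\rm i}a\cdot\xi}-1$. This factor is nonzero on a dense open set, so $\Delta$ has full spectrum.

By [17, Theorem 9.3], if an $L^1$ function and an $L^\infty$ function have zero convolution, then the transform of the first vanishes on the support of the transform of the second. Hence $f=0$ and $g=0$. The $\psi_s$ therefore span a dense subspace of the symmetric functions.

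(c) Let $g$ be orthogonal to $\mathcal H$. For $\psi(r)=(r-\theta_i)_+$, (15) says that $J$ is odd. Also $J''(z)=f(\theta_i-z)$ almost everywhere. Thus $f$ is odd about both $\theta_1$ and $\theta_2$, so it is periodic. As $f$ is integrable, it vanishes. Hence $\mathcal H$ is dense in $L^2(p)$.

(d) Let $\psi$ be the denoiser. Its transform vanishes on $I\cup(-I)$ for some open interval $I\subset(0,\infty)$. Away from zero, the transform of $\tanh(r/v)$ is a nonzero multiple of $1/\sinh(\pi v\xi/2)$. We can therefore choose a real odd Schwartz function $f$, with transform compactly supported in $I\cup(-I)$, such that

$$\int f(r)\tanh(r/v)\,dr\ne0.\tag{16}$$

The functional $h\mapsto\int fh$ vanishes on $\mathcal H=\mathrm{span}\{\psi_s\}$ and on the identity function.

Consider the prior that is uniform on $\{\pm1\}$ with probability $1-\epsilon$, and has density $(2/\pi)(1+x^2)^{-2}$ otherwise. It is symmetric with unit variance. Since $p(r)\ge c_\epsilon(1+r^2)^{-2}$ for some $c_\epsilon>0$, the functional is continuous on $L^2(p)$.

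If $\Phi(v)=\Phi_{\rm B}(v)$, then combinations of $T_vh$ and $R$, with $h\in\mathcal H$, have MSE arbitrarily close to $m$. They approximate the posterior mean $\eta_\epsilon$ in $L^2(p)$, so $\int f\eta_\epsilon=0$.

At each $r$, however, $\eta_\epsilon(r)$ is a convex combination of $\tanh(r/v)$ and the posterior mean for the second component. The latter is $O((1+r^2)^2)$, by the lower bound on its output density. Moreover, $\eta_\epsilon(r)\to\tanh(r/v)$ as $\epsilon\to0$. Dominated convergence and (16) give $\int f\eta_\epsilon\ne0$ for small $\epsilon$. For these priors, $\Phi(v)>\Phi_{\rm B}(v)$. ∎

## Appendix D: Proof of Proposition 1

(a) We use induction on $t$. Suppose that all x-messages before iteration $t$ have MSE at least $1/2$. As in the proof of Theorem 1(a), all r-messages up to iteration $t$ then have MSE at least $\Gamma(1/2)\ge20$.

Let $v_s$ be the MSE of $\mathbf r_s$. The diagonal of an L-banded covariance matrix is nonincreasing, and $v_1=40+\sigma^2$. Hence $v_s\in[20,41]$ for $s\le t$, and the errors have covariances $\min(v_s,v_{s'})$. We can write them as $G_s=B(v_s)$, where $B$ is a standard Brownian motion independent of $X$.

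Let $X'=\sum_{s\le t}c_s(\hat\phi(R_s)-u_sR_s)$ be a nonzero x-message. Its MSE is at least $1-(\mathbb E[XX'])^2/\|X'\|^2$. We bound the ratio in this expression.

Let $p_v$ be the Gaussian density of variance $v$. We have $\mathbb E[XX']=\sum_sc_s\kappa_\mu(v_s)$, where

$$\kappa_\mu(v)=\mathbb P(|R|\le1)-\mathbb E\big[X(R-\hat\phi(R))\big],\qquad R=X+B(v).$$

Put $\kappa_0(v)=\int_{-1}^1p_v$. Since $|r-\hat\phi(r)|\le1$, the difference $\kappa_\mu(v)-\kappa_0(v)$ is the integral against $p_v$ of a function that does not depend on $v$ and is bounded by $\mu+\sqrt\mu$. Thus $\kappa_\mu\to\kappa_0$ in $C^1[20,41]$ as $\mu\to0$.

To bound $\|X'\|$ from below, condition on $X=0$ and keep only the Hermite components of degree three. Put $H_v=B(v)^3-3vB(v)$, so that $\mathbb E[H_vH_{v'}]=6\min(v,v')^3$. The component of $\hat\phi(B(v))-uB(v)$ is $\beta(v)H_v/6$. Since $\hat\phi''$ is a unit mass at $1$ minus a unit mass at $-1$,

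$$\beta(v)=\int\hat\phi'''p_v=2p_v(1)/v.$$

Let $S(v)=\sum_{s:v_s\ge v}c_s\beta(v_s)$. Hermite components of different degrees are orthogonal, so

$$\|X'\|^2\ge\frac{1-\mu}6\Big[20^3S(20)^2+\int_{20}^{41}3v^2S(v)^2\,dv\Big].$$

With $\rho_\mu=\kappa_\mu/\beta$, we also have

$$\mathbb E[XX']=\rho_\mu(20)S(20)+\int_{20}^{41}\rho_\mu'(v)S(v)\,dv.$$

The Cauchy–Schwarz inequality yields

$$\frac{(\mathbb E[XX'])^2}{\|X'\|^2}\le\frac6{1-\mu}\Big[\frac{\rho_\mu(20)^2}{20^3}+\int_{20}^{41}\frac{\rho_\mu'(v)^2}{3v^2}\,dv\Big].\tag{17}$$

The right side depends only on $\mu$. Now

$$\rho_0(v)=v\int_0^1e^{(1-z^2)/(2v)}\,dz,$$

so $\rho_0(20)\le20e^{1/40}$ and $0\le\rho_0'\le1$ on $[20,41]$. As $\mu\to0$, the right side of (17) therefore tends to at most $6(e^{1/20}/20+1/60)<0.42$. It is below $1/2$ for small $\mu$, which completes the induction.

(b) Theorem 3(b) gives $\Phi=\Phi_{\rm B}$. Rounding $R$ to the nearest signal value fails only if $|G|\ge1/(2\sqrt\mu)$, and its squared error is at most $4/\mu$. Hence

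$$\mathrm{mmse}(v)\le(4/\mu)\,e^{-1/(8\mu v)}.$$

For small $\mu$, this is at most $v/160$ for all $v\le41$. In that range, $\Phi(v)\le2\,\mathrm{mmse}(v)\le v/80$. By (8),

$$v_\star^\gamma=40\,\Phi(v_\star^\gamma)+\sigma^2\le v_\star^\gamma/2+\sigma^2.$$

Thus $v_\star^\gamma\le2\sigma^2$, and $v_\star^\phi\le2\,\mathrm{mmse}(v_\star^\gamma)\le(8/\mu)\,e^{-1/(16\mu\sigma^2)}$. ∎
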